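\documentclass[11pt]{article}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\rm(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\dist}{\operatorname{dist}}
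\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\innp}[1]{\left\langle#1\right\rangle}

\begin{document}

\title{Strong Convergence of Proximal Point Algorithms\\ with Negative Relaxation Parameters and No Anchor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The relaxed proximal point algorithm $x_{k+1}=(1-\gamma_k)x_k+\gamma_k\J_{c_kA}x_k$ converges in general only weakly, and the standard remedies bring a second vector, the anchor, into the recursion. We show that strong convergence can be obtained from the parameters alone, provided that $\gamma_k$ may be negative. We construct a single pair of sequences, with $\gamma_k\to0$ and $c_k\to1$, that serves all maximally monotone operators whose resolvent has a H\"older continuous derivative: the iterates converge strongly to a zero if one exists, and tend to infinity otherwise. For arbitrary maximally monotone operators we obtain strong convergence from an adaptive rule in which $\gamma_k$ takes three values, all as small as desired. The sign condition is sharp. For any prescribed $\gamma_k\geq0$ and $c_k>0$, strong convergence to a zero fails for the gradient of some $C^\infty$ convex function that attains its minimum.
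\end{abstract}

\section{Introduction}\label{sec:intro}

In all that follows,
\[
\boxed{\ \text{$\HH$ is a real Hilbert space and $A:\HH\to2^{\HH}$ is maximally monotone.}\ }
\]
We write $\innp{\cdot,\cdot}$ for the inner product, $\norm{\cdot}$ for the norm, and $\J_A:=(\Id+A)^{-1}$ for the resolvent.

Rockafellar \cite{Rock} proved that the proximal point algorithm $x_{k+1}=\J_{c_kA}x_k$ with $\inf_kc_k>0$ converges weakly to a solution of $0\in Ax$ whenever there is one. G\"uler \cite{Guler} showed that the convergence need not be strong. Many modifications have since been designed to restore strong convergence. Ouyang \cite{Ouyang} gathered a large number of them in the recursion
\begin{equation}\label{eq:general}
(\forall k\in\NN)\quad x_{k+1}=\alpha_ku+\beta_kx_k+\gamma_k\J_{c_kA}x_k+\delta_ke_k,
\end{equation}
where $u\in\HH$ is the \emph{anchor} and $e_k\in\HH$ is an error. A distinctive feature of \cite{Ouyang} is that the coefficients are arbitrary real numbers. Its convergence theorems, however, assume $\abs{\beta_k+\gamma_k/2}+\abs{\gamma_k/2}\leq1$, and so they leave open what can be gained from the rest of the real line. We study this question for the plainest case of \eqref{eq:general}, the \emph{anchor-free scheme}
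\begin{equation}\label{eq:scheme}
\boxed{\ (\forall k\in\NN)\quad x_{k+1}=(1-\gamma_k)x_k+\gamma_k\J_{c_kA}x_k,\ }
\end{equation}
with \emph{relaxation parameters} $\gamma_k\in\RR$ and \emph{stepsizes} $c_k>0$. The parameters are called \emph{prescribed} if they depend neither on $A$ nor on $x_0$.

Earlier work relates to \eqref{eq:scheme} as follows.
\begin{enumerate}
\item For $\gamma_k\in[0,2]$, \eqref{eq:scheme} is the algorithm of Eckstein and Bertsekas \cite{EB}. Conditions for weak convergence are given in \cite{EB,MX} and \cite[Theorem~4.1]{Ouyang}. Strong convergence is known under structural assumptions such as oddness or linearity; see \cite{BL,BBG}.
\item Values $\gamma_k>2$ were studied by Corman and Yuan \cite{CY}, and random relaxation parameters by Combettes and Madariaga \cite{CM}.
\item Methods of Halpern or Tikhonov type \cite{KT,Xu,MX,BCM,HXDM} converge strongly because every step is pulled towards an anchor, possibly the origin. The same mechanism underlies \cite[Theorems~4.4 and~4.5]{Ouyang}.
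\item The methods of \cite{SS,BC01} converge strongly because they project $x_0$ onto outer approximations of the solution set. They too use a second vector at every step.
\item Ces\`aro averaging of firmly nonexpansive iterates does not restore strong convergence \cite{BT}, and neither does the momentum of FISTA \cite{FISTA}.
\end{enumerate}

\emph{Our aim is to decide whether the parameters of \eqref{eq:scheme} can by themselves produce strong convergence, and to find the ranges of relaxation parameters for which this is possible.}

We prove the following.
\begin{enumerate}
\item[\textbf{R1:}] There are prescribed parameters, with $\gamma_k\to0$, $c_k\to1$ and $\sup_k\abs{\gamma_k}$ as small as desired, for which \eqref{eq:scheme} converges strongly to a zero whenever $A$ has a zero and a smooth resolvent (Theorem~\ref{thm:main}). No strong monotonicity, symmetry or compactness is assumed.
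\item[\textbf{R2:}] In infinite dimensions this is impossible with $\gamma_k\geq0$ (Theorem~\ref{thm:failure}). Hence an interval containing $1$ can carry the relaxation parameters of such an algorithm if and only if it contains a negative number (Theorem~\ref{thm:iff}).
\item[\textbf{R3:}] If the parameters may depend on comparisons of residual norms, and the stepsizes may be unbounded, then smoothness is not needed (Theorem~\ref{thm:back}). For this rule and for the parameters of R1, the iterates are bounded exactly when $A$ has a zero (Theorem~\ref{thm:bounded}).
\end{enumerate}

The idea behind R1 is that a point $(y,v)$ of the graph of $A$, together with a number $t$, encodes the vector $y+tv$, even when $v$ is very small. If $(y,v)$ moves along the graph so that $y+tv$ stays fixed while $t\to\infty$, then $y$ converges strongly. For smooth operators, the velocity of this motion can be extrapolated from the velocities produced by stepsizes close to $1$. The extrapolation weights have both signs, which is where negative relaxation enters. Remark~\ref{rem:compare} compares our results with known ones, and Remark~\ref{rem:limits} states what they leave open.

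Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:alg} defines the two choices of parameters and relates boundedness to solvability. Section~\ref{sec:conv} contains the convergence theorems.

Our notation follows \cite{BC}. We put $\NN=\{0,1,\ldots\}$, $\RR_+=\left[0,\infty\right[$ and $\RR_{++}=\left]0,\infty\right[$. The graph and the set of zeros of $A$ are $\gra A$ and $\zer A$; the latter is closed and convex. The projector onto a nonempty closed convex set $C$ is $\Pro_C$, and $B[x;r]$ is the closed ball with center $x$ and radius $r$. The symbol $\to$ denotes strong convergence, and $T'$ is the Fr\'echet derivative of a mapping $T$.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Resolvents}

\begin{fact}{\rm\cite[Chapters~20 and~23]{BC}}\label{fact:res}
For $t>0$ let $A_t:=(\Id-\J_{tA})/t$, and let $x\in\HH$.
\begin{enumerate}
\item $\gra A$ is closed, and $(\J_{tA}x,A_tx)$ is the only pair $(y,v)\in\gra A$ with $y+tv=x$.
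\item $\J_{tA}$ and $\Id-\J_{tA}$ are nonexpansive. If $\zer A\neq\varnothing$, then $\norm{x-\J_{tA}x}\leq\dist(x,\zer A)$.
\item $t\mapsto\norm{A_tx}$ is nonincreasing.
\item As $t\to\infty$, we have $\J_{tA}x\to\Pro_{\zer A}x$ if $\zer A\neq\varnothing$, and $\norm{\J_{tA}x}\to\infty$ if $\zer A=\varnothing$.
\end{enumerate}
\end{fact}

We shall work in Minty's parametrization $p\mapsto(Tp,Vp)$ of $\gra A$, where
\[
T:=\J_A,\qquad V:=\Id-\J_A.
\]
For $c\geq1$ we set $M_c:=T+cV=c\Id-(c-1)T$.

\begin{lemma}\label{lem:minty}
Let $c\geq1$. Then $M_c$ is a bijection of $\HH$ with nonexpansive inverse, and for all $p,a\in\HH$,
\[
\J_{cA}M_cp=Tp,\qquad A_cM_cp=Vp,\qquad M_c^{-1}a=\tfrac1ca+\left(1-\tfrac1c\right)\J_{cA}a.
\]
\end{lemma}

\begin{proof}
The first two identities follow from Fact~\ref{fact:res}(i). By the same fact, $p:=\J_{cA}a+A_ca$ satisfies $Tp=\J_{cA}a$ and $Vp=A_ca$, so $M_cp=a$. Finally,
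$\norm{M_cp-M_cq}\geq c\norm{p-q}-(c-1)\norm{Tp-Tq}\geq\norm{p-q}$.
\end{proof}

The next lemma restates the classical resolvent identity. It says that an under-relaxed step can be undone by a step with a negative relaxation parameter.

\begin{lemma}\label{lem:undo}
Let $\gamma\in\left]0,1\right[$, $s>0$, $x\in\HH$, and $x^+:=(1-\gamma)x+\gamma\J_{sA}x$. Then the step of \eqref{eq:scheme} with relaxation parameter $-\gamma/(1-\gamma)$ and stepsize $(1-\gamma)s$ maps $x^+$ to $x$.
\end{lemma}

\begin{proof}
Write $x=y+sv$ with $(y,v)\in\gra A$. Then $x^+=y+(1-\gamma)sv$, so $\J_{(1-\gamma)sA}x^+=y$. The step therefore leads to $x^+-\frac{\gamma}{1-\gamma}(y-x^+)=x^++\gamma sv=x$.
\end{proof}

\subsection*{Operators with smooth resolvents}

\begin{definition}\label{def:smooth}
A \emph{modulus} is a function $\omega:\RR_+\times\RR_+\to\RR_+$ such that, for every $r$, the function $\omega(r,\cdot)$ is nondecreasing and $\lim_{d\downarrow0}\omega(r,d)=0$. We write $A\in\mathcal S_\omega$ if $\J_A$ is Fr\'echet differentiable and there is a constant $L\in\RR_+$, depending on $A$, such that
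\begin{equation}\label{eq:smooth}
(\forall r\in\RR_+)(\forall x,y\in B[0;r])\quad\norm{\J_A'(x)-\J_A'(y)}\leq L\,\omega(r,\norm{x-y}).
\end{equation}
We denote by $\mathcal S$ the class given by $\omega(r,d)=\exp(r)/\ln(2+1/d)$ for $d>0$ and $\omega(r,0)=0$.
\end{definition}

Since $\norm{\J_A'}\leq1$, the class $\mathcal S$ contains every $A$ for which $\J_A'$ is H\"older continuous, with any exponent, and with a constant on $B[0;r]$ that grows at most polynomially in $r$.

\begin{example}\label{ex:smooth}
Let $G$ be maximally monotone with linear graph; it may be unbounded or set-valued. Let $F:\HH\to\HH$ be monotone and Fr\'echet differentiable. Suppose that, for some $C,q\geq0$ and $\nu\in\left]0,1\right]$,
\[
(\forall y,z\in\HH)\quad\norm{F'(y)-F'(z)}\leq C(1+\norm y+\norm z)^q\norm{y-z}^\nu .
\]
Then $A:=G+F\in\mathcal S$.
\end{example}

\begin{proof}
Adding a continuous monotone mapping defined on all of $\HH$ preserves maximal monotonicity \cite[Corollaries~20.28 and~25.5]{BC}. So $A$ is maximally monotone, and $E_y:=\J_{G+F'(y)}$ is linear and nonexpansive for every $y$. If $y=\J_Ax$ and $z=\J_A(x+d)$, then $\norm{z-y}\leq\norm d$ and
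\[
z-y=E_y\big(d-[F(z)-F(y)-F'(y)(z-y)]\big).
\]
Hence $\J_A'(x)=E_y$. Moreover, $E_zd=E_y\big(d-(F'(z)-F'(y))E_zd\big)$ for all $y,z,d$, so $\norm{E_z-E_y}\leq\norm{F'(z)-F'(y)}$. The claim follows because $\J_A$ is nonexpansive.
\end{proof}

\subsection*{Extrapolation in the stepsize}

Given \emph{nodes} $1\leq\sigma_1<\dots<\sigma_n$ and a number $t\geq1$, define the \emph{weights}
\begin{equation}\label{eq:weights}
\lambda_i(t):=\Big(\frac{\sigma_i}{t}\Big)^n\prod_{l\neq i}\frac{t-\sigma_l}{\sigma_i-\sigma_l}\qquad(1\leq i\leq n).
\end{equation}
The following estimate comes from the classical error formula for polynomial interpolation of a Cauchy kernel.

\begin{lemma}\label{lem:extra}
Let $E:\HH\to\HH$ be linear with $\norm E\leq1$, and put $N_c:=c\Id-(c-1)E$ for $c\geq1$. Then $N_c$ is invertible and $\norm{N_c^{-1}}\leq1$. If $t\geq\sigma_n$, then
\[
\Big\lVert\Id-N_t\sum_{i=1}^n\lambda_i(t)N_{\sigma_i}^{-1}\Big\rVert\leq\exp(-n/t).
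\]
\end{lemma}

\begin{proof}
The first claim follows from the Neumann series $N_c^{-1}=\frac1c\sum_{m\in\NN}(1-\frac1c)^mE^m$.

Let $\xi\in\left]0,1\right]$, and write $N_c(\xi):=c-(c-1)\xi$ and $b(s):=1-\xi+s\xi$. Thus $b(1/c)=N_c(\xi)/c$. Let $P$ be the polynomial of degree less than $n$ that agrees with $1/b$ at the points $1/\sigma_i$. Lagrange's formula gives
\[
b(1/t)P(1/t)=N_t(\xi)\sum_{i=1}^n\frac{\lambda_i(t)}{N_{\sigma_i}(\xi)}.
\]
The polynomial $1-bP$ has degree at most $n$, vanishes at each $1/\sigma_i$, and equals $1$ at the root of $b$. Hence $1-b(s)P(s)=\prod_{i}\xi(1/\sigma_i-s)/b(1/\sigma_i)$. At $s=1/t$ we obtain
\[
1-N_t(\xi)\sum_{i=1}^n\frac{\lambda_i(t)}{N_{\sigma_i}(\xi)}=\prod_{i=1}^n\Big(1-\frac{\sigma_i}t\Big)\frac{\xi}{N_{\sigma_i}(\xi)}.
\]
After clearing denominators this is a polynomial identity in $\xi$, so it holds with $E$ in place of $\xi$. Each factor on the right then has norm at most $1-1/t\leq\exp(-1/t)$.
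\end{proof}

\subsection*{A spiral}

Bounded spirals underlie the counterexamples in \cite{GL,Guler,Hundal}, and the use of a Gaussian curve for this purpose appears in \cite{BT,FISTA}. We need a version that is stable under perturbations.

\begin{lemma}\label{lem:spiral}
Suppose that $\HH$ is infinite-dimensional. There are a bounded sequence $(q_j)_{j\geq1}$ that does not converge strongly, unit vectors $(u_j)_{j\geq1}$, positive numbers $(h_j)_{j\geq2}$, and a constant $C\geq1$ such that
\begin{gather}
(\forall j\geq2)\quad h_j\leq\frac Cj,\quad\norm{u_j-u_{j-1}}\leq\frac Cj,\quad\norm{q_j-q_{j-1}-h_ju_j}\leq\frac C{j^2},\label{eq:sp1}\\
(\forall m\geq i\geq1)\quad\innp{u_i,q_m-q_i}\geq\frac{\sqrt i}{18}\sum_{l=i+1}^m\frac1{l^2}.\label{eq:sp2}
\end{gather}
\end{lemma}

\begin{proof}
Embed $L^2(\RR)$ isometrically in $\HH$ and let $\psi(s):=(2/\pi)^{1/4}\exp(-(\cdot-s)^2)$. Then $\innp{\psi(s),\psi(t)}=\exp(-(t-s)^2/2)$. For $s\geq0$ put $r(s):=1+\exp(-s/2)$ and $w(s):=r(s)\psi(s)$. Since $\psi(s)$ and $\psi'(s)$ are orthonormal, $1\leq\norm{w'}\leq3$. Also, $w''$ is bounded.

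Let $d\geq0$ and $\kappa:=\exp(-d^2/2)$. Then
\begin{align*}
\innp{w'(s),w(s+d)-w(s)}&=\abs{r'(s)}\big(r(s)-r(s+d)\kappa\big)+r(s)r(s+d)\,d\kappa\\
&\geq\tfrac12\exp(-s/2)(1-\kappa)+d\kappa\ \geq\ \tfrac16\exp(-s/2)\min\{d,1\}.
\end{align*}
For the last inequality, use the second summand when $d\leq1$ and the first when $d\geq1$. Now set
\[
q_j:=w(\ln j),\qquad u_j:=\frac{w'(\ln j)}{\norm{w'(\ln j)}},\qquad h_j:=\norm{w'(\ln j)}\ln\frac j{j-1}.
\]
Taylor's formula gives \eqref{eq:sp1}. Since $\min\{\ln(m/i),1\}\geq1-i/m\geq i\sum_{l=i+1}^ml^{-2}$, we also get \eqref{eq:sp2}. Finally, $1\leq\norm{q_j}\leq2$, and $\innp{q_i,q_m}\to0$ as $m\to\infty$ for each $i$. So $(q_j)_{j\geq1}$ is bounded and not Cauchy.
\end{proof}

\section{Anchor-free proximal point algorithms}\label{sec:alg}

\subsection*{Moves and cycles}

Let $\sigma\geq1$ and $\tau\in\RR$. The \emph{move} $(\sigma,\tau)$ sends $p\in\HH$ to the point $p^+$ defined by
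\[
M_\sigma p^+=M_\sigma p-\tau Vp.
\]
By Lemma~\ref{lem:minty}, this point is well defined and
\begin{equation}\label{eq:move}
\norm{p^+-p}\leq\abs\tau\norm{Vp}.
\end{equation}
Every sequence of moves can be carried out by \eqref{eq:scheme}.

\begin{lemma}\label{lem:realize}
Let $(c_k)_{k\in\NN}$ be in $\left[1,\infty\right[$, let $(\tau_k)_{k\in\NN}$ be in $\RR$, and set
\begin{equation}\label{eq:gamma}
\gamma_k:=\frac{c_k-c_{k+1}+\tau_k}{c_k}.
\end{equation}
Let $(x_k)_{k\in\NN}$ satisfy \eqref{eq:scheme}, and put $p_k:=M_{c_k}^{-1}x_k$. Then the move $(c_{k+1},\tau_k)$ sends $p_k$ to $p_{k+1}$.
\end{lemma}

\begin{proof}
We have $x_k=Tp_k+c_kVp_k$ and $\J_{c_kA}x_k=Tp_k$. Hence
\[
M_{c_{k+1}}p_{k+1}=x_{k+1}=Tp_k+(1-\gamma_k)c_kVp_k=M_{c_{k+1}}p_k-\tau_kVp_k.\qedhere
\]
\end{proof}

The \emph{cycle} with nodes $\sigma_1<\dots<\sigma_n$, \emph{time} $t$ and \emph{length} $h>0$ is the succession of moves
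\[
(\sigma_1,h\lambda_1(t)),\ \ldots,\ (\sigma_n,h\lambda_n(t)).
\]
The next estimate shows that a short cycle nearly conserves $M_tp$ while $t$ advances by $h$.

\begin{proposition}\label{prop:cycle}
Suppose that $T$ is Fr\'echet differentiable and that $1\leq\sigma_1<\dots<\sigma_n\leq\min\{2,t\}$. Let $\Lambda\geq\max\{1,\sum_i\abs{\lambda_i(t)}\}$ and $0<h\leq1/(2\Lambda)$. Let $p^1,\dots,p^n$ be the points produced from $p^0\in\HH$ by the cycle with time $t$ and length $h$. Let $\eta$ be the supremum of $\norm{T'(p)-T'(p^0)}$ over the convex hull of $\{p^0,\dots,p^n\}$. Then:
\begin{enumerate}
\item $\sum_{i=1}^n\norm{p^i-p^{i-1}}\leq2h\Lambda\norm{Vp^0}$;
\item $\norm{M_{t+h}p^n-M_tp^0}\leq h\big(\exp(-n/t)+4t\Lambda(\eta+h\Lambda)\big)\norm{Vp^0}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\lambda_i:=\lambda_i(t)$, $v:=Vp^0$, $\Delta_i:=p^i-p^{i-1}$ and $D:=2h\Lambda\norm v$.

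(i): By \eqref{eq:move} and the nonexpansiveness of $V$, we have $\norm{Vp^i}\leq(1+h\abs{\lambda_i})\norm{Vp^{i-1}}$. So $\norm{Vp^i}\leq\exp(h\Lambda)\norm v\leq2\norm v$ for all $i$. Summing \eqref{eq:move} over the cycle gives $\sum_i\norm{\Delta_i}\leq D$.

(ii): Let $E:=T'(p^0)$, and define $N_c$ as in Lemma~\ref{lem:extra}. Both $E$ and $\Id-E$ have norm at most $1$. In particular, $N_t=\Id+(t-1)(\Id-E)$ has norm at most $t$. For $c\geq1$ and $p,q$ in the convex hull above, the mean value inequality yields
\begin{equation}\label{eq:lin}
\norm{M_cp-M_cq-N_c(p-q)}\leq(c-1)\eta\norm{p-q}.
\end{equation}
We have $M_{\sigma_i}p^i-M_{\sigma_i}p^{i-1}=-h\lambda_iVp^{i-1}$, with $\sigma_i\leq2$ and $\norm{Vp^{i-1}-v}\leq D$. Therefore
\[
\norm{N_{\sigma_i}\Delta_i+h\lambda_iv}\leq\eta\norm{\Delta_i}+h\abs{\lambda_i}D.
\]
Apply $N_{\sigma_i}^{-1}$ and sum over $i$. With $Q:=\sum_i\lambda_iN_{\sigma_i}^{-1}$, this gives
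\begin{equation}\label{eq:net}
\norm{p^n-p^0+hQv}\leq(\eta+h\Lambda)D.
\end{equation}
Since $M_{t+h}=M_t+hV$,
\begin{align*}
M_{t+h}p^n-M_tp^0={}&\big[M_tp^n-M_tp^0-N_t(p^n-p^0)\big]+N_t\big(p^n-p^0+hQv\big)\\
&+h(Vp^n-v)+h(\Id-N_tQ)v.
\end{align*}
By \eqref{eq:lin}, \eqref{eq:net} and (i), the norms of the first three terms add up to at most
\[
t\eta D+t(\eta+h\Lambda)D+hD\leq2t(\eta+h\Lambda)D.
\]
By Lemma~\ref{lem:extra}, the last term has norm at most $h\exp(-n/t)\norm v$.
\end{proof}

\subsection*{Prescribed parameters and the hidden anchor}

\begin{definition}\label{def:schedule}
Fix a modulus $\omega$ and $\varepsilon\in\left]0,1/2\right]$, and put $c_0:=1+\varepsilon/2$. For $j=0,1,2,\ldots$ define the following, in this order.
\begin{enumerate}
\item Let $\varepsilon_j:=2^{-j-3}\varepsilon$ and $n_j:=\lceil(j+3)\ln(1/\varepsilon_j)\rceil$. Take the nodes
\[
\sigma_{j,i}:=1+\frac{\varepsilon\,i}{2(j+1)n_j}\qquad(1\leq i\leq n_j),
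\]
and let $\lambda_{j,i}(t)$ be the corresponding weights \eqref{eq:weights}.
\item Let $\Lambda_j:=1+\max_{1\leq t\leq j+3}\sum_i\abs{\lambda_{j,i}(t)}$ and $R_j:=(j+1/\varepsilon)\exp(\Lambda_0+\dots+\Lambda_j)$.
\item Let $m_j$ be the least positive integer such that
\begin{equation}\label{eq:mj}
4(j+3)\Lambda_j\left(\Big(j+\frac1\varepsilon\Big)\,\omega\Big(R_j,\frac{2\Lambda_jR_j}{m_j}\Big)+\frac{\Lambda_j}{m_j}\right)\leq\varepsilon_j.
\end{equation}
\end{enumerate}
\emph{Stage $j$} consists of $m_j$ cycles with these nodes, each of length $1/m_j$, at the times $c_0+j+i/m_j$ for $i=0,\dots,m_j-1$. List the moves of stages $0,1,2,\ldots$ in order as $(c_{k+1},\tau_k)_{k\in\NN}$, and define $(\gamma_k)_{k\in\NN}$ by \eqref{eq:gamma}.
\end{definition}

These parameters depend only on $\omega$ and $\varepsilon$. A move $(c_{k+1},\tau_k)$ of stage $j$ satisfies $1<c_{k+1}\leq1+\varepsilon/(2j+2)$ and $\abs{\tau_k}\leq\Lambda_j/m_j\leq\varepsilon_j$. Consequently,
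\begin{equation}\label{eq:size}
(\forall k\in\NN)\quad\abs{\gamma_k}\leq\varepsilon\ \text{ and }\ 1\leq c_k\leq1+\varepsilon;\qquad\gamma_k\to0;\qquad c_k\to1.
\end{equation}
Number all cycles consecutively by $l\in\NN$. Let cycle $l$ have time $t_l$ and consist of the moves with indices $k_l\leq k<k_{l+1}$. For these $k$ put $t(k):=t_l$. Then $t_0=c_0$, the length of cycle $l$ is $t_{l+1}-t_l$, and $t(k)\to\infty$.

\begin{proposition}\label{prop:anchor}
Let $A\in\mathcal S_\omega$, with constant $L$ in \eqref{eq:smooth}. Let $(x_k)_{k\in\NN}$ satisfy \eqref{eq:scheme} with the parameters of Definition~\ref{def:schedule}, and put $g:=\norm{x_0-\J_Ax_0}$. Then there is $a\in\HH$ such that
\begin{equation}\label{eq:track}
x_k-\Big(\frac1{t(k)}\,a+\Big(1-\frac1{t(k)}\Big)\J_{t(k)A}a\Big)\to0.
\end{equation}
If $\max\{L,\norm{x_0}+g\}\leq1/\varepsilon$, then moreover $\norm{a-x_0}\leq\varepsilon g$.
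\end{proposition}

\begin{proof}
Let $p_k:=M_{c_k}^{-1}x_k$, as in Lemma~\ref{lem:realize}.

\emph{Step~1: A bound that does not involve $m_j$.} By Lemma~\ref{lem:minty} and Fact~\ref{fact:res}(iii), $\norm{Vp_0}=\norm{A_{c_0}x_0}\leq g$. Since $p_0=x_0-(c_0-1)Vp_0$, we also have $\norm{p_0}\leq\norm{x_0}+g$. Put $b_k:=g+\norm{p_k-p_0}$. Then $\norm{Vp_k}\leq b_k$, and so $b_{k+1}\leq(1+\abs{\tau_k})b_k$ by \eqref{eq:move}. The numbers $\abs{\tau_k}$ of stage $j$ sum to at most $\Lambda_j$. Thus every $p_k$ reached by the end of stage $j$ satisfies
\begin{equation}\label{eq:apriori}
\max\{\norm{p_k},\norm{Vp_k}\}\leq\norm{x_0}+b_k\leq(\norm{x_0}+g)\exp(\Lambda_0+\dots+\Lambda_j).
\end{equation}

\emph{Step~2: The errors of the cycles are summable.} Put $a_l:=M_{t_l}p_{k_l}$, so that $a_0=x_0$. Let cycle $l$ belong to stage $j$. Its nodes are at most $c_0\leq\min\{2,t_l\}$, and $t_l\leq j+3$. So Proposition~\ref{prop:cycle} applies with $\Lambda=\Lambda_j$ and $h=1/m_j$. Denoting its number $\eta$ by $\eta_l\in[0,2]$, we obtain
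\begin{equation}\label{eq:drift}
\norm{a_{l+1}-a_l}\leq\theta_l\norm{Vp_{k_l}},\qquad\theta_l:=\frac1{m_j}\Big(\varepsilon_j+4(j+3)\Lambda_j\Big(\eta_l+\frac{\Lambda_j}{m_j}\Big)\Big).
\end{equation}
Suppose that $j+1/\varepsilon\geq\max\{L,\norm{x_0}+g\}$. By \eqref{eq:apriori} and Proposition~\ref{prop:cycle}(i), the points of the cycle lie in $B[0;R_j]$ and within distance $2\Lambda_jR_j/m_j$ of $p_{k_l}$. Hence
\[
\eta_l\leq(j+1/\varepsilon)\,\omega(R_j,2\Lambda_jR_j/m_j).
\]
By \eqref{eq:mj}, the numbers $\theta_l$ of stage $j$ then sum to at most $2\varepsilon_j$. This covers all but finitely many stages, so $\Theta:=\sum_l\theta_l<\infty$. If $\max\{L,\norm{x_0}+g\}\leq1/\varepsilon$, it covers every stage, and $\Theta\leq\varepsilon/2$.

\emph{Step~3: The points $a_l$ converge.} By Lemma~\ref{lem:minty} and Fact~\ref{fact:res}(ii)\&(iii),
\[
\norm{Vp_{k_l}}=\norm{A_{t_l}a_l}\leq\norm{A_{t_l}x_0}+\frac{\norm{a_l-x_0}}{t_l}\leq g+\norm{a_l-x_0}.
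\]
With \eqref{eq:drift}, this gives $g+\norm{a_{l+1}-x_0}\leq(1+\theta_l)(g+\norm{a_l-x_0})$. Therefore
\begin{equation}\label{eq:Vbound}
(\forall l\in\NN)\quad\norm{Vp_{k_l}}\leq g+\norm{a_l-x_0}\leq g\exp(\Theta).
\end{equation}
It follows that $\sum_l\norm{a_{l+1}-a_l}<\infty$. So $a_l\to a$ for some $a$ with $\norm{a-x_0}\leq(\exp(\Theta)-1)g$. If $\Theta\leq\varepsilon/2$, this bound is at most $\varepsilon g$.

\emph{Step~4: Conclusion.} Let $k_l\leq k<k_{l+1}$, with cycle $l$ in stage $j$. By Proposition~\ref{prop:cycle}(i) and \eqref{eq:Vbound}, $\norm{p_k-p_{k_l}}\leq2\varepsilon_jg\exp(\Theta)$. In particular $(Vp_k)_{k\in\NN}$ is bounded. Since $x_k=p_k+(c_k-1)Vp_k$ and $M_{t_l}^{-1}$ is nonexpansive,
\[
\norm{x_k-M_{t_l}^{-1}a}\leq(c_k-1)\norm{Vp_k}+\norm{p_k-p_{k_l}}+\norm{a_l-a}\to0.
\]
By the formula for $M_t^{-1}$ in Lemma~\ref{lem:minty}, this is \eqref{eq:track}.
\end{proof}

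The point $M_t^{-1}a$ is the solution $z$ of $z=\frac1ta+(1-\frac1t)\J_Az$. Thus the iterates follow Browder's approximating curve \cite{Browder} for an anchor $a$ that does not appear in the algorithm.

\subsection*{Parameters chosen by backtracking}

Our second choice of parameters applies to every maximally monotone operator. Besides the current iterate, it carries only scalars from one step to the next.

\begin{definition}\label{def:back}
Fix $\gamma\in\left]0,1\right[$, $\rho\in\left]1-\gamma,1\right[$, and a sequence $(s_n)_{n\in\NN}$ in $\RR_{++}$ with $s_n\to\infty$. Maintain a stack of pairs of real numbers, initially empty. In round $n=0,1,2,\ldots$, let $x$ be the current iterate and put $r:=\norm{x-\J_{s_nA}x}$. Let $(\bar s,\bar r)$ be the top of the stack, if the stack is not empty.
\begin{enumerate}
\item[(F)] If the stack is empty or $r\leq\rho\bar r$, take a step of \eqref{eq:scheme} with $(\gamma_k,c_k)=(\gamma,s_n)$, and push $(s_n,r)$ onto the stack.
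\item[(B)] Otherwise, take a step with parameters $(0,s_n)$, then a step with parameters $\big(-\gamma/(1-\gamma),(1-\gamma)\bar s\big)$, and remove $(\bar s,\bar r)$ from the stack.
\end{enumerate}
\end{definition}

The null step in (B) accounts for the computation of $r$. With this convention every step uses exactly one resolvent evaluation, at the current iterate.

\begin{proposition}\label{prop:back}
Let $(x_k)_{k\in\NN}$ be generated as in Definition~\ref{def:back}, and let $d_n$ be the height of the stack at the start of round $n$.
\begin{enumerate}
\item If $d_n\to\infty$, then $(x_k)_{k\in\NN}$ converges strongly to a point of $\zer A$.
\item If $d_n\not\to\infty$, then $\zer A=\varnothing$ and $(x_k)_{k\in\NN}$ is unbounded.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:undo} and induction on the rounds give the following invariant. If the stack reads $(s^1,r^1),\dots,(s^d,r^d)$ from the bottom, then the current iterate is $z_d$, where $z_0:=x_0$ and
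\[
z_i:=(1-\gamma)z_{i-1}+\gamma\J_{s^iA}z_{i-1}.
\]
Moreover, $r^i=\norm{z_{i-1}-\J_{s^iA}z_{i-1}}\leq\rho^{i-1}r^1$ for $1\leq i\leq d$.

(i): Each position of the stack is eventually occupied by an entry that is never removed. Let $(s^i,r^i)$ and $z_i$ now refer to these final entries. Once the first $d\geq1$ of them are in place, all iterates lie within $\gamma r^1\rho^d/(1-\rho)$ of $z_d$. So $(x_k)_{k\in\NN}$ is Cauchy, and its limit $\bar x$ is also the limit of $(z_d)_{d\in\NN}$. The final entries come from distinct rounds, so $s^d\to\infty$. Also $r^d\to0$. Hence $(\J_{s^dA}z_{d-1},A_{s^d}z_{d-1})\to(\bar x,0)$, and $\bar x\in\zer A$ because $\gra A$ is closed.

(ii): Let $d:=\liminf_nd_n<\infty$. From some round on, the height is at least $d$, and it equals $d$ in an infinite set $\mathcal N$ of later rounds. In all rounds $n\in\mathcal N$ the current iterate is the same point $z$, and (F) is executed. This produces the iterate $w_n:=(1-\gamma)z+\gamma\J_{s_nA}z$ and pushes an entry that is later removed.

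Suppose that $\zer A\neq\varnothing$. The removal means that the test in (F) failed at $w_n$. By Fact~\ref{fact:res}(ii),
\[
(\forall n\in\mathcal N)\quad\dist(w_n,\zer A)>\rho\norm{z-\J_{s_nA}z}.
\]
In particular $z\notin\zer A$, since otherwise $w_n=z$. Letting $n\to\infty$ and using Fact~\ref{fact:res}(iv), we obtain $(1-\gamma)\dist(z,\zer A)\geq\rho\dist(z,\zer A)$. This contradicts $\rho>1-\gamma$. So $\zer A=\varnothing$, and Fact~\ref{fact:res}(iv) gives $\norm{w_n}\to\infty$ along $\mathcal N$.
\end{proof}

\subsection*{Boundedness and the existence of zeros}

The next result is a counterpart of \cite[Theorem~1]{Rock} and \cite[Theorems~3.11 and~3.12]{Ouyang} for relaxation parameters of both signs.

\begin{theorem}\label{thm:bounded}
Let $(x_k)_{k\in\NN}$ satisfy \eqref{eq:scheme}, and assume one of the following.
\begin{enumerate}
\item $A\in\mathcal S_\omega$, and the parameters are those of Definition~\ref{def:schedule}.
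\item The parameters are those of Definition~\ref{def:back}.
\end{enumerate}
Then $(x_k)_{k\in\NN}$ is bounded exactly when $A$ has a zero.
\end{theorem}

\begin{proof}
In case (i), combine \eqref{eq:track} with Fact~\ref{fact:res}(iv). In case (ii), apply Proposition~\ref{prop:back}.
\end{proof}

\section{Convergence of anchor-free proximal point algorithms}\label{sec:conv}

\subsection*{Failure of strong convergence for nonnegative relaxation parameters}

We first show that smoothness alone does not yield strong convergence, even with unlimited over-relaxation. The result is in the line of G\"uler's example \cite{Guler}. An intermediate value argument controls the overshoot caused by large $\gamma_k$.

Let $\mathcal F$ be the class of convex $C^\infty$ functions $f:\HH\to\RR$ that attain their minimum and whose derivatives of each positive order are bounded. By Example~\ref{ex:smooth}, $\nabla f\in\mathcal S$ for every $f\in\mathcal F$.

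\begin{theorem}\label{thm:failure}
Suppose that $\HH$ is infinite-dimensional. Let $(\gamma_k)_{k\in\NN}$ be in $\RR_+$, let $(c_k)_{k\in\NN}$ be in $\RR_{++}$, and let $x_0\in\HH$. Then there is $f\in\mathcal F$ such that the sequence \eqref{eq:scheme} with $A=\nabla f$ does not converge strongly to a minimizer of $f$.
\end{theorem}

\begin{proof}
Write $x_k(f)$ for the iterates associated with $\nabla f$. Assume, for a contradiction, that they converge strongly to a minimizer for every $f\in\mathcal F$.

If $y=\J_{c\nabla\tilde f}x$, then $y=\J_{c\nabla f}\big(x+c\nabla f(y)-c\nabla\tilde f(y)\big)$. Hence
\begin{equation}\label{eq:pert}
\lVert\J_{c\nabla f}x-\J_{c\nabla\tilde f}x\rVert\leq c\sup\lVert\nabla f-\nabla\tilde f\rVert.
\end{equation}
By induction there are constants $L_k\geq1$, depending only on the parameters, such that
\begin{equation}\label{eq:cont}
\lVert x_k(f)-x_k(\tilde f)\rVert\leq L_k\sup\lVert\nabla f-\nabla\tilde f\rVert.
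\end{equation}

Take $q_j,u_j,h_j,C$ from Lemma~\ref{lem:spiral}, and fix an integer $j_0\geq(180C^2)^2$. By \eqref{eq:sp1}, $\innp{u_{j-1},u_j}\geq1/2$ for $j>j_0$. Let $\phi(s):=0$ for $s\leq0$ and $\phi(s):=\int_0^s\exp(-1/t)\,dt$ for $s>0$. This function is convex and $C^\infty$, its derivatives of each positive order are bounded, and $0\leq\phi'\leq1$.

Starting from $z_{j_0}:=x_0$ and $f_{j_0}:=0$, we construct for $j>j_0$ the functions
\[
g_j(y):=\phi\big(h_j-\innp{u_j,y-z_{j-1}}\big),\qquad f_j:=f_{j-1}+\mu_jg_j.
\]
We claim that $\mu_j>0$ can be chosen below any given positive bound so that $\min f_j=0$ and the point $z_j:=\lim_kx_k(f_j)$ satisfies
\begin{equation}\label{eq:ind}
\innp{u_j,z_j-z_{j-1}}=h_j,\qquad\norm{z_j-z_{j-1}-h_ju_j}\leq4C^2/j^2.
\end{equation}
Suppose that this has been achieved for all indices $i$ with $j_0<i<j$. For these indices, $g_i$ and $\nabla g_i$ vanish at $y$ whenever $\innp{u_i,y-z_i}\geq0$. We use the convention $\mu_{j_0}=0$ and $g_{j_0}=0$.

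\emph{Step~1: Geometry near $z_{j-1}$.} Put $\eta:=\min\{h_j/4,1/j^2\}$ and
\[
\ell(y):=\innp{u_j,y-z_{j-1}},\qquad K:=B[z_{j-1};\eta]+\RR_+u_{j-1}+\RR_+u_j.
\]
Every $y\in K$ has the following two properties.
\begin{enumerate}
\item[(a)] If $\ell(y)\geq h_j$, then $g_{j-1}(y)=g_j(y)=0$.
\item[(b)] If $\ell(y)\leq h_j$, then $\norm{y-z_{j-1}-\max\{\ell(y),0\}u_j}\leq4C^2/j^2$, and $g_i(y)=0$ for $j_0<i\leq j-2$.
\end{enumerate}
To prove them, write $y=z_{j-1}+e+\alpha u_{j-1}+\beta u_j$ with $\norm e\leq\eta$ and $\alpha,\beta\geq0$.

In case (a), $\alpha+\beta\geq h_j-\eta\geq3\eta$. So $\innp{u_{j-1},y-z_{j-1}}\geq-\eta+(\alpha+\beta)/2>0$, which proves (a).

In case (b), $\alpha+\beta\leq2(h_j+\eta)\leq3h_j$. The distance from $y-z_{j-1}$ to the ray $\RR_+u_j$ is therefore at most $\norm{e+\alpha(u_{j-1}-u_j)}\leq4C^2/j^2$. This is the first assertion of (b). Now let $j_0<i\leq j-2$ and $\theta:=\max\{\ell(y),0\}/h_j\in[0,1]$. By \eqref{eq:sp1} and \eqref{eq:ind},
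\[
\norm{(y-z_i)-\big((1-\theta)q_{j-1}+\theta q_j-q_i\big)}\leq5C^2\sum_{l=i+1}^{j}\frac1{l^2}\leq10C^2\sum_{l=i+1}^{j-1}\frac1{l^2}.
\]
Since $\sqrt i/18\geq10C^2$, inequality \eqref{eq:sp2} gives $\innp{u_i,y-z_i}\geq0$. This proves (b).

Applying (a) and (b) to $y=z_{j-1}+h_ju_j$ shows that $f_{j-1}+\mu g_j$ lies in $\mathcal F$ and has minimum $0$ for every $\mu\geq0$.

\emph{Step~2: An auxiliary sequence.} Choose $N$ such that $\norm{x_k(f_{j-1})-z_{j-1}}<\eta$ for all $k\geq N$. By \eqref{eq:cont}, there is $\bar\mu>0$, as small as we wish, such that $x_N(f_{j-1}+\mu g_j)\in B[z_{j-1};\eta]$ for all $\mu\in[0,\bar\mu]$. Define $(\xi_k(\mu))_{k\geq N}$ by starting at this point and continuing \eqref{eq:scheme} with the gradient of
\[
\tilde f:=\mu_{j-1}g_{j-1}+\mu g_j.
\]
By \eqref{eq:pert}, each $\xi_k(\mu)$ is continuous in $\mu$.

The values of $-\nabla\tilde f$ lie in $\RR_+u_{j-1}+\RR_+u_j$, and $\gamma_k\geq0$. Therefore $\xi_k(\mu)$ and $y_k:=\J_{c_k\nabla\tilde f}\xi_k(\mu)$ lie in $K$, and $\ell(\xi_k(\mu))$ is nondecreasing in $k$.

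If $\ell(\xi_k(\mu))\leq h_j$, then also $\ell(y_k)\leq h_j$. Indeed, otherwise (a) would give $\nabla\tilde f(y_k)=0$ and hence $y_k=\xi_k(\mu)$. By (b), the terms omitted from $\tilde f$ then have zero gradient at $y_k$. So $y_k$ is also the value at $\xi_k(\mu)$ of the resolvent for $f_{j-1}+\mu g_j$. Consequently,
\[
\xi_k(\mu)=x_k(f_{j-1}+\mu g_j)
\]
up to and including the first index, if there is one, at which $\ell(\xi_k(\mu))>h_j$. In particular, by the choice of $N$, we have $\ell(\xi_k(0))<h_j$ for all $k\geq N$.

\emph{Step~3: The choice of $\mu_j$.} If $\ell(\xi_k(\bar\mu))\leq h_j$ for all $k\geq N$, set $\mu_j:=\bar\mu$. Otherwise, the intermediate value theorem provides an index $k$ and $\mu_j\in\left]0,\bar\mu\right[$ with $\ell(\xi_k(\mu_j))=h_j$. By (a), the auxiliary sequence is then constant from that index on.

In both cases $\ell(\xi_k(\mu_j))\leq h_j$ for all $k\geq N$, so $\xi_k(\mu_j)=x_k(f_j)$ for these $k$. By assumption this sequence converges to a minimizer $z_j$ of $f_j$. Then $g_j(z_j)=0$, which forces $\ell(z_j)=h_j$. Passing to the limit in (b) gives \eqref{eq:ind}, and the claim is proved.

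\emph{Step~4: The limit function.} After choosing $\mu_j$, fix $N_j\geq j$ with $\norm{x_{N_j}(f_j)-z_j}\leq1/j$. We may arrange that $\mu_j\leq2^{-j}$ and that $\mu_j\leq2^{-j}/L_{N_i}$ for all $j_0<i<j$.

By \eqref{eq:sp1} and \eqref{eq:ind}, the sequence $(z_j-q_j)_{j\geq j_0}$ converges strongly. So $(z_j)_{j\geq j_0}$ is bounded and does not converge strongly. The function $f:=\sum_{j>j_0}\mu_jg_j$ is therefore finite, convex and $C^\infty$, with bounded derivatives of each positive order. Since $g_i(z_j)=0$ for $j\geq i$, every weak sequential cluster point of $(z_j)_{j\geq j_0}$ is a zero of each $g_i$. Hence $f\in\mathcal F$. Finally, \eqref{eq:cont} gives
\[
\norm{x_{N_j}(f)-z_j}\leq1/j+2^{-j}.
\]
So $(x_k(f))_{k\in\NN}$ does not converge strongly, contrary to our assumption.
\end{proof}

\subsection*{Strong convergence}

We now state the main result.

\begin{theorem}\label{thm:main}
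Let $\omega$ be a modulus and let $\varepsilon\in\left]0,1/2\right]$. The sequences of Definition~\ref{def:schedule} satisfy
\[
\gamma_k\in[-\varepsilon,\varepsilon],\qquad c_k\in[1,1+\varepsilon],\qquad\gamma_k\to0,\qquad c_k\to1.
\]
For every real Hilbert space $\HH$, every $A\in\mathcal S_\omega$ and every $x_0\in\HH$, the iterates \eqref{eq:scheme} have the following properties.
\begin{enumerate}
\item If $\zer A\neq\varnothing$, then $(x_k)_{k\in\NN}$ converges strongly to a point $\bar x\in\zer A$.
\item If $\zer A=\varnothing$, then $\norm{x_k}\to\infty$.
\item If $\zer A\neq\varnothing$ and $\max\{L,\norm{x_0}+\norm{x_0-\J_Ax_0}\}\leq1/\varepsilon$, with $L$ as in \eqref{eq:smooth}, then
\[
\norm{\bar x-\Pro_{\zer A}x_0}\leq\varepsilon\dist(x_0,\zer A).
\]
\item Assertions {\rm(i)} and {\rm(ii)} remain true if errors $e_k$ with $\limsup_k\norm{e_k}^{1/k}<1$ are added to the right-hand side of \eqref{eq:scheme}.
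\end{enumerate}
\end{theorem}

\begin{proof}
The properties of the parameters are \eqref{eq:size}.

(i)\&(ii): These follow from \eqref{eq:track} and Fact~\ref{fact:res}(iv), with $\bar x=\Pro_{\zer A}a$.

(iii): By Proposition~\ref{prop:anchor} and Fact~\ref{fact:res}(ii), $\norm{a-x_0}\leq\varepsilon\dist(x_0,\zer A)$. It remains to use that $\Pro_{\zer A}$ is nonexpansive.

(iv): Let $S_k:=\Id-\gamma_k(\Id-\J_{c_kA})$. Since $\abs{\gamma_k}<1$, the mapping $S_k$ is a bijection, and both $S_k$ and $S_k^{-1}$ are Lipschitz with constant $(1-\abs{\gamma_k})^{-1}$. So $\Psi_k:=S_{k-1}\circ\dots\circ S_0$ and its inverse are Lipschitz with constant $K_k:=\prod_{l<k}(1-\abs{\gamma_l})^{-1}$. The sequence $(K_k)_{k\in\NN}$ is nondecreasing, and $K_k^{1/k}\to1$ because $\gamma_k\to0$.

Let $\tilde x_{k+1}=S_k\tilde x_k+e_k$, and put $w_k:=\Psi_k^{-1}\tilde x_k=\Psi_{k+1}^{-1}S_k\tilde x_k$. Then $\norm{w_{k+1}-w_k}\leq K_{k+1}\norm{e_k}$. Hence $(w_k)_{k\in\NN}$ converges to some $w$, and
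\[
\norm{\tilde x_k-\Psi_kw}\leq\sum_{l\geq k}K_{l+1}^2\norm{e_l}\to0.
\]
Now apply (i) and (ii) to the exact sequence $(\Psi_kw)_{k\in\NN}$.
\end{proof}

Together with Theorem~\ref{thm:failure}, this determines the admissible ranges of prescribed relaxation parameters.

\begin{theorem}\label{thm:iff}
Suppose that $\HH$ is infinite-dimensional, and let $I\subseteq\RR$ be an interval containing $1$. The following are equivalent.
\begin{enumerate}
\item $I$ contains a negative number.
\item There are sequences $(\gamma_k)_{k\in\NN}$ in $I$ and $(c_k)_{k\in\NN}$ in $\RR_{++}$ such that, for every $A\in\mathcal S$ with $\zer A\neq\varnothing$ and every $x_0\in\HH$, the sequence \eqref{eq:scheme} converges strongly to a zero of $A$.
\item Statement {\rm(ii)} holds with $\{\nabla f:f\in\mathcal F\}$ in place of $\mathcal S$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (i) holds, then $[-\varepsilon,\varepsilon]\subseteq I$ for some $\varepsilon\in\left]0,1/2\right]$, and Theorem~\ref{thm:main} gives (ii). Example~\ref{ex:smooth} shows that (ii) implies (iii). Theorem~\ref{thm:failure} shows that (iii) implies (i).
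\end{proof}

With adaptive parameters, no regularity of $A$ is needed.

\begin{theorem}\label{thm:back}
Let $A$ be any maximally monotone operator with $\zer A\neq\varnothing$. Let $(x_k)_{k\in\NN}$ satisfy \eqref{eq:scheme} with the parameters of Definition~\ref{def:back}, so that $\gamma_k\in\{\gamma,0,-\gamma/(1-\gamma)\}$.
\begin{enumerate}
\item $(x_k)_{k\in\NN}$ converges strongly to a point $\bar x\in\zer A$.
\item Suppose that there is $\kappa>0$ such that $\dist(y,\zer A)\leq\kappa\norm v$ for all $(y,v)\in\gra A$ with $y$ near $\bar x$. Then {\rm(B)} is executed only finitely often, and $\norm{x_k-\bar x}=O(\rho^k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): This follows from Proposition~\ref{prop:back}.

(ii): Since the stack never has negative height, (F) is executed infinitely often. Consider such a round $n$, leading from $x$ to $x^+$. Put $y:=\J_{s_nA}x=x+(x^+-x)/\gamma$ and $r:=\norm{x-y}$. By (i), $y$ is near $\bar x$ when $n$ is large. For large $n$ we therefore have
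\[
\norm{x^+-\J_{s_{n+1}A}x^+}\leq\dist(x^+,\zer A)\leq\norm{x^+-y}+\frac{\kappa r}{s_n}=\Big(1-\gamma+\frac\kappa{s_n}\Big)r\leq\rho r.
\]
So round $n+1$ also executes (F), and by induction so do all later rounds. From then on, the lengths of the steps shrink at least by the factor $\rho$, which gives the rate.
\end{proof}

We conclude by placing these theorems among known results and by recording their limits.

\begin{remark}\label{rem:compare}
\begin{enumerate}
\item The strong convergence theorems \cite[Theorems~4.4 and~4.5]{Ouyang} require
\[
\sum_{k\in\NN}\Big(1-\big(\abs{\beta_k+\gamma_k/2}+\abs{\gamma_k/2}\big)^2\Big)=\infty.
\]
When $\beta_k=1-\gamma_k$, no term of this series is positive. Theorems~\ref{thm:main} and~\ref{thm:back} give strong convergence of \eqref{eq:general} with $\alpha_k\equiv0$ and $\beta_k+\gamma_k\equiv1$, which is the case excluded by that condition.
\item The methods of \cite{KT,Xu,MX,BCM,HXDM,SS,BC01} all use an anchor or the initial point at every step. Our algorithms use only $x_k$ and $\J_{c_kA}x_k$ to form $x_{k+1}$. We know of no earlier strong convergence theorem for \eqref{eq:scheme} with prescribed parameters on a class of operators for which the unrelaxed algorithm can fail.
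\item Theorem~\ref{thm:failure} shows that parameters above $2$, as considered in \cite{CY}, cannot play the role of the negative ones. It also shows that G\"uler's phenomenon occurs for every sequence of stepsizes, and for $C^\infty$ functions.
\item Negative steps are familiar from composition methods for differential equations \cite{HLW}. Shugart and Altschuler \cite{SA} used them to make gradient descent-ascent converge. Here they serve a different purpose: they change the topology in which the iterates converge.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:limits}
The parameters of Definition~\ref{def:schedule} are explicit, but the stages are extremely long. Theorem~\ref{thm:main} settles what is possible and makes no claim of efficiency. Its parameters depend on the modulus $\omega$, although not on the constant $L$ or, for the class $\mathcal S$, on the H\"older exponent. Theorem~\ref{thm:back} removes the smoothness assumption at the cost of adaptivity and unbounded stepsizes. We have not decided whether one prescribed pair of real sequences can make \eqref{eq:scheme} converge strongly for \emph{all} maximally monotone operators that have a zero. By Theorem~\ref{thm:failure}, any such pair would have to include negative relaxation parameters.
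\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{BBG} S.~Bartz, H.~H. Bauschke, and Y.~Gao. Baillon--Bruck--Reich revisited: divergent-series parameters and strong convergence in the linear case. arXiv:2512.22817.

\bibitem{BC01} H.~H. Bauschke and P.~L. Combettes. A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces. \emph{Math. Oper. Res.}, 26:248--264, 2001.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{BT} H.~H. Bauschke and T.~T. Tung. Ces\`aro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491.

\bibitem{BCM} R.~I. Bo\c{t}, E.~R. Csetnek, and D.~Meier. Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces. \emph{Optim. Methods Softw.}, 34:489--514, 2019.

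\bibitem{BL} H.~Br\'ezis and P.-L. Lions. Produits infinis de r\'esolvantes. \emph{Israel J. Math.}, 29:329--345, 1978.

\bibitem{Browder} F.~E. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. \emph{Arch. Rational Mech. Anal.}, 24:82--90, 1967.

\bibitem{CM} P.~L. Combettes and J.~I. Madariaga. Asymptotic analysis of an abstract stochastic scheme for solving monotone inclusions. arXiv:2512.03023.

\bibitem{CY} E.~Corman and X.~Yuan. A generalized proximal point algorithm and its convergence rate. \emph{SIAM J. Optim.}, 24:1614--1638, 2014.

\bibitem{EB} J.~Eckstein and D.~P. Bertsekas. On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Programming}, 55:293--318, 1992.

\bibitem{FISTA} \emph{FISTA converges only weakly}. Preprint, arXiv:2612.10287, 2026.

\bibitem{GL} A.~Genel and J.~Lindenstrauss. An example concerning fixed points. \emph{Israel J. Math.}, 22:81--86, 1975.

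\bibitem{Guler} O.~G\"uler. On the convergence of the proximal point algorithm for convex minimization. \emph{SIAM J. Control Optim.}, 29:403--419, 1991.

\bibitem{HLW} E.~Hairer, C.~Lubich, and G.~Wanner. \emph{Geometric Numerical Integration}. Springer, second edition, 2006.

\bibitem{HXDM} S.~He, H.-K. Xu, Q.-L. Dong, and N.~Mei. Convergence analysis of the Halpern iteration with adaptive anchoring parameters. arXiv:2505.10807.

\bibitem{Hundal} H.~S. Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Anal.}, 57:35--61, 2004.

\bibitem{KT} S.~Kamimura and W.~Takahashi. Approximating solutions of maximal monotone operators in Hilbert spaces. \emph{J. Approx. Theory}, 106:226--240, 2000.

\bibitem{MX} G.~Marino and H.-K. Xu. Convergence of generalized proximal point algorithms. \emph{Commun. Pure Appl. Anal.}, 3:791--808, 2004.

\bibitem{Ouyang} H.~Ouyang. Weak and strong convergence of generalized proximal point algorithms with relaxed parameters. arXiv:2110.07015, version of March 2022.

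\bibitem{Rock} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14:877--898, 1976.

\bibitem{SA} H.~Shugart and J.~M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. Preprint, 2025.

\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. Forcing strong convergence of proximal point iterations in a Hilbert space. \emph{Math. Program.}, 87:189--202, 2000.

\bibitem{Xu} H.-K. Xu. Iterative algorithms for nonlinear operators. \emph{J. London Math. Soc.}, 66:240--256, 2002.

\end{thebibliography}

\end{document}
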